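# WHEN DOES A ROBUST PRIOR EXIST? LOGISTIC AND POISSON REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* A prior is strongly robust, in the sense of Li and Goel (2006), if the posterior mode stays within a bounded distance of the maximum likelihood estimate. It is weakly robust if this distance is negligible compared with the conflict between prior and data. Under a normal likelihood, flat tails give both properties. We ask whether logistic and Poisson regression, with arbitrary replication, have any robust prior, and show that the design decides the answer. Logistic regression has one if and only if no two minimal linear dependences among the design points overlap. Poisson regression has one if and only if the design is a series-parallel network. For every other design, including a straight line fitted at four doses, all continuous priors that vanish at infinity fail even weak robustness. The bridge, LASSO, group LASSO, Elastic Net and independent t-priors fail in every unsaturated logistic model.

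*Key words and phrases:* Bayesian robustness, bridge regression, flat-tailed prior, LASSO, logistic regression, Poisson regression, series-parallel network.

## 1. Introduction

A penalized likelihood estimate
$$\tilde\theta=\arg\min_\theta\{-l(\theta|Y)+J(\theta)\} \tag{1.1}$$
is the posterior mode under the prior $\pi\propto e^{-J}$. Li and Goel (2006) studied how far $\tilde\theta$ can be from the maximum likelihood estimate (MLE) when the data conflict with the prior. For normal linear regression they showed that the distance is bounded under t-priors, the LASSO and the group LASSO. It is negligible relative to the conflict under bridge penalties with exponent below two. Their bounds only improve when design points are replicated. Their argument requires the score to grow like a power of the distance from the MLE, which is false for the binomial and Poisson likelihoods, and they left non-normal likelihoods to future work.

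The literature suggests that flat tails should again suffice. In one-parameter binomial and Poisson models, a Cauchy prior is discounted as its location moves away from the data (Fúquene, Cook and Pericchi (2009), Fúquene and Delgado (2012)). Gelman, Jakulin, Pittau and Su (2008) recommend independent Cauchy priors for logistic regression. Much of the finite-sample theory for several parameters concerns separation, where the MLE does not exist (Albert and Anderson (1984)), and asks whether Bayes estimates remain finite, see e.g., Ghosh, Li and Mitra (2018) and Rigon and Aliverti (2023). It does not seem to have been asked whether *any* prior follows the MLE on all the data sets where the MLE exists.

In this paper, we answer that question for logistic and Poisson regression. Usually no prior does, whatever its tails. We find all the exceptional designs and give a proper, log-concave, strongly robust prior for each.

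Section 2 states the classification. Section 3 constructs a robust bridge family for logistic regression and proves a uniqueness property. The standard penalties are treated in Section 4 and Poisson regression in Section 5. Section 6 contains a discussion, and Section 7 completes the proof of Theorem 1.

## 2. Existence of Robust Priors

### 2.1. Models and notions of robustness

Let $X$ be an $m\times p$ matrix with rows $x_i^T$, and write $\eta_i(\theta)=x_i^T\theta$. A data set $Y$ consists of integers $n_i\ge1$ and responses $y_i$, with
$$l(\theta|Y)=\sum_{i=1}^m\{y_i\eta_i(\theta)-n_i\,b(\eta_i(\theta))\}. \tag{2.1}$$
In logistic regression, $y_i$ counts the successes in $n_i$ trials and $b(\eta)=\log(1+e^\eta)$. In Poisson regression, $y_i$ counts the events in $n_i$ units of exposure and $b(\eta)=e^\eta$. The following assumptions hold throughout.

**Assumption 1.** $X$ has rank $p$, and its rows are nonzero and pairwise non-proportional. In the Poisson case, its column space contains the vector of ones.

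**Assumption 2.** $J$ is finite and continuous, does not depend on $Y$, and tends to infinity as $\|\theta\|_2\to\infty$.

Thus the prior need not be smooth, unimodal or proper. Let $\theta^*$ be a prior mode, $\hat\theta$ the MLE, and $\tilde\theta$ any global posterior mode. Following Li and Goel (2006), put
$$C=\|\hat\theta-\theta^*\|_2,\qquad r=\frac{\|\hat\theta-\tilde\theta\|_2}{\|\theta^*-\tilde\theta\|_2}.$$

**Definitions: Weak and Strong Robustness.** Let $Y$ range over all data sets for which the MLE exists. The prior is *weakly robust* if $r\to0$ whenever $C\to\infty$. It is *strongly robust* if $\|\hat\theta-\tilde\theta\|_2$ is bounded.

The $n_i$ vary along with the $y_i$. In logistic regression this is unavoidable, since fixed $n_i$ allow only finitely many values of $C$.

### 2.2. Directions in which the likelihood can be flat

Consider a logistic line at doses $-1,0,1$, with $(n_i)=(1,k^2,k)$ and $(y_i)=(0,k,0)$. For large $k$, the fitted intercept and slope are close to $-\log k$ and $-\frac12\log k$. Changing the slope by $\frac14\log k$ in either direction costs only $o(1)$ in log-likelihood. Even a very flat prior can therefore move the slope by a fixed fraction of $C$.

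To describe this in general, call $v\ne0$ *elementary* if the rows orthogonal to $v$ span a hyperplane. Equivalently, its support $S(v)=\{i:\eta_i(v)\neq0\}$ is minimal. Let $\Omega(v)$ be the set of $\theta$ such that

1. for every $i\in S(v)$, $\eta_i(\theta)\ne0$ in the logistic case, or $\eta_i(\theta)<0$ in the Poisson case;
2. the products $\eta_i(\theta)\eta_i(v)$, $i\in S(v)$, take both signs.

This is an open cone, unchanged when $v$ is multiplied by a nonzero number. The next lemma, proved in Section 7, says that a robust prior must be asymptotically constant along $v$ in this cone.

**Lemma 1.** *Let the prior be weakly robust. Suppose that, for some constants $\alpha_R$ and $\beta_R\geq1$,*
$$\{J(R\theta)-\alpha_R\}/\beta_R\to J_\infty(\theta)\quad\text{as }R\to\infty,$$
*locally uniformly on an open set $O$. If $v$ is elementary and $\theta\in O\cap\Omega(v)$, then $J_\infty(\theta+sv)=J_\infty(\theta)$ for all small $|s|$.*

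### 2.3. Classification of designs

A *circuit* is a minimal linearly dependent set of rows, and a *basis* is a set of $p$ independent rows.

**Condition L.** No row belongs to two different circuits.

**Condition P.** Some $z$ in the interior of the cone generated by all the rows belongs to the cone generated by each basis.

Condition L says that the model splits into separate regressions, each with at most one residual degree of freedom. Condition P says that all full-dimensional simplices with vertices at the covariate points share a point interior to their convex hull.

**Theorem 1.** *Consider logistic regression with Condition L, or Poisson regression with Condition P.*

1. *If the condition holds, there is a proper, log-concave, strongly robust prior.*
2. *If the condition fails, no prior is weakly robust. More precisely, there is an $\epsilon>0$, depending only on the model and $X$, with the following property. For every prior there are true values $\theta_k$ with $\|\theta_k\|_2\to\infty$, and replication numbers, such that, with probability tending to one, the MLE exists, lies within a bounded distance of $\theta_k$, and every posterior mode has $r\ge\epsilon$.*

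In either model, a straight line has a robust prior at three doses and none at four or more. In the Bradley–Terry model the circuits are the cycles of the comparison graph. A robust prior then exists exactly when no edge lies on two cycles, so a round robin among four players has none.

## 3. A Bridge Family for Logistic Regression

Assume Condition L. Each circuit carries a relation $\sum c_ix_i=0$, which we scale so that $\max|c_i|=1$. Put $a_i=|c_i|$ for a row in a circuit and $a_i=1$ for any other row, and define the norm
$$N(\theta)=\sum_{i=1}^m a_i|\eta_i(\theta)|. \tag{3.1}$$
For three equally spaced doses, $N=\frac12|\eta_1|+|\eta_2|+\frac12|\eta_3|$.

**Theorem 2.** *Consider logistic regression under Condition L, and let $\lambda>0$ and $\gamma\ge1$.*

1. *For $J=\lambda N^\gamma$,*
$$N(\tilde\theta-\hat\theta)\le4m\log\{1+4\lambda\gamma N(\hat\theta)^{\gamma-1}\}. \tag{3.2}$$
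*This prior is therefore weakly robust for every $\gamma$, and strongly robust for $\gamma=1$.*
2. *It is not strongly robust for $\gamma>1$.*
3. *If the rows form a single circuit, the multiples of $N^\gamma$ are the only weakly robust penalties that are positively homogeneous of degree $\gamma$.*

In particular, the boundary at $\gamma=2$ found by Li and Goel (2006) has no counterpart here.

**Proof.** First take $\gamma=1$. The only constraints on $(\eta_i)$ are the circuit relations, so the problem separates over the circuits and the remaining rows. Fix a circuit. Replacing $(x_i,y_i)$ by $(-x_i,n_i-y_i)$ leaves $l$ unchanged, so we may take its constraint to be $\sum a_i\eta_i=0$.

Let $\eta_i$, $\mu_i=n_ib'(\eta_i)$ and $\nu_i=n_i-\mu_i$ be the fitted logits, successes and failures at $\tilde\theta$, and use hats for those at $\hat\theta$. The Lagrange conditions give numbers $\hat u$ and $u$ with
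$$\hat\mu_i=y_i-a_i\hat u,\qquad \mu_i=\hat\mu_i-a_i(u+\lambda\sigma_i), \tag{3.3}$$
where $|\sigma_i|\le1$, and $\sigma_i=\operatorname{sign}\eta_i$ if $\eta_i\neq0$.

Since $\sum a_i(\eta_i-\hat\eta_i)=0$, the differences $\mu_i-\hat\mu_i$ cannot be all positive or all negative. Hence $|u|\le\lambda$. It follows that $|\mu_i-\hat\mu_i|\le2\lambda a_i$ and that $\eta_i$ lies between $0$ and $\hat\eta_i$. Consequently,
$$\sum_{\hat\eta_i>0}a_i|\eta_i-\hat\eta_i|=\sum_{\hat\eta_i<0}a_i|\eta_i-\hat\eta_i|. \tag{3.4}$$
For all $i,j$ in the circuit, (3.3) gives
$$\frac{\hat\nu_i}{a_i}+\frac{\hat\mu_j}{a_j}=\frac{n_i-y_i}{a_i}+\frac{y_j}{a_j}.$$
The left side is positive and the counts are integers, so both sides are at least one. Thus either $\hat\nu_i\ge a_i/2$ for all $i$, or $\hat\mu_j\ge a_j/2$ for all $j$. By symmetry, assume the former. If $\hat\eta_i>0$, then $\mu_i\ge\nu_i\ge\hat\nu_i$, and
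$$\hat\eta_i-\eta_i=\log\Big(1+\frac{\hat\mu_i-\mu_i}{\hat\nu_i}\Big)+\log\Big(1+\frac{\hat\mu_i-\mu_i}{\mu_i}\Big)\le2\log(1+4\lambda).$$
This bounds both sides of (3.4). For a row in no circuit, (3.3) holds with $u=\hat u=0$, so $\hat\mu_i,\hat\nu_i\ge1$ and the same estimate applies. Summing proves (3.2) for $\gamma=1$.

For $\gamma>1$, the subgradient condition shows that $\tilde\theta$ is also the mode for the penalty $\lambda'N$, where $\lambda'=\lambda\gamma N(\tilde\theta)^{\gamma-1}$. Comparing the objective at $\tilde\theta$ and $\hat\theta$ gives $N(\tilde\theta)\le N(\hat\theta)$, and (3.2) follows.

For part 2, choose $w$ with all $\eta_i(w)\ne0$, and let $s_i=\operatorname{sign}\eta_i(w)$. Take $n_i=\lceil1+e^{R|\eta_i(w)|}\rceil$, with one success if $s_i<0$ and one failure if $s_i>0$. As $R\to\infty$,
$$l(Rw+h|Y)-l(Rw|Y)\to-\sum_i\{e^{-s_i\eta_i(h)}-1+s_i\eta_i(h)\},$$
locally uniformly in $h$, together with the gradients. By concavity, $\hat\theta-Rw\to0$. If $\tilde\theta-\hat\theta$ were bounded, the score at $\tilde\theta$ would be bounded. But this score is a subgradient of $J$, so its norm is at least $J(\tilde\theta)/\|\tilde\theta\|_2\to\infty$.

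For part 3, use the coordinates $\xi_i=c_i\eta_i$ on the hyperplane $\sum\xi_i=0$. The vector $e_i-e_j$ is elementary, and its cone $\Omega$ is $\{\xi_i\xi_j>0\}$. By Lemma 1 with $J_\infty=J$, moving mass between coordinates of the same sign does not change $J$. So $J$ is constant on the part of $\{N=1\}$ in each open orthant. A circuit has at least three rows, so $\{N=1\}$ is connected, and continuity makes these constants equal. Homogeneity completes the proof. ∎

## 4. LASSO, Group LASSO and t-Priors

**Corollary 1.** *In any logistic regression with $m>p$, none of the following is weakly robust, for any positive tuning parameters: bridge penalties with $\gamma\geq1$ (including the LASSO), the group LASSO, the Elastic Net, and independent t-priors.*

**Proof.** By Theorem 1 we may assume Condition L. Fix a circuit, with $q\ge3$ rows. Write $\theta$ as $(\xi,\zeta)$, where $\xi_i=c_i\eta_i$ on the circuit and $\zeta$ collects the other linear predictors. The vector $v_{ij}=(e_i-e_j,0)$ is elementary, with $\Omega(v_{ij})=\{\xi_i\xi_j>0\}$.

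For bridge penalties with $\gamma>1$ and for the Elastic Net, the limit $J_\infty$ is strictly convex. For t-priors with degrees of freedom $d_k$, take $\beta_R=1$ and $J_\infty=\sum(d_k+1)\log|\theta_k|$, which is strictly concave on each open orthant. Lemma 1 excludes all of these.

Suppose that a group LASSO penalty is weakly robust; the LASSO is the case of singleton groups. By Lemma 1, each of its convex terms is locally affine along $v_{ij}$ throughout $\Omega(v_{ij})$. Hence $v_{ij}$ vanishes on all groups of size at least two. Moreover, any coordinate $\theta_k$ that varies along $v_{ij}$ has no zero in $\Omega(v_{ij})$. That cone does not restrict $\zeta$, so $\theta_k$ is a function of $\xi$ alone.

Coordinates are linearly independent, so at most $q-1$ of them vary on $W=\{\zeta=0\}$. Thus $J|_W$ has kinks along at most $q-1$ hyperplanes. But the proof of part 3 of Theorem 2 shows that $J|_W$ is a positive multiple of $\sum|\xi_i|$, which has kinks along $q$ distinct hyperplanes. ∎

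## 5. Poisson Regression

Call an elementary vector $v$ *cutting* if the $\eta_i(v)$ take both signs. An interior point $z$ satisfies Condition P if and only if
$$z^Tv=0\quad\text{for every cutting }v. \tag{5.1}$$
For necessity, take $p-1$ independent rows orthogonal to $v$ and complete them to a basis with a row on either side of their span. This gives both $z^Tv\ge0$ and $z^Tv\le0$. For sufficiency, the coefficient of $x_k$ in the expansion of $z$ in a basis is $z^Tv$, where $v$ is the dual basis vector. This $v$ is elementary with $\eta_k(v)=1$. Either it is cutting or all $\eta_i(v)\ge0$, so the coefficient is nonnegative.

Since $z$ is interior, we can write $z=\sum a_ix_i$ with all $a_i>0$. Consider the penalty
$$J(\theta)=\lambda\sum_i a_i\{e^{\eta_i(\theta)}-\eta_i(\theta)\},\qquad\lambda>0. \tag{5.2}$$
It gives a proper, log-concave conjugate prior, which adds $\lambda a_i$ to both $y_i$ and $n_i$.

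**Theorem 3.** *Under Condition P, the prior (5.2) satisfies $\|\tilde\theta-\hat\theta\|_2\le K\log(1+\lambda)$, where $K$ depends only on $X$ and $(a_i)$.*

**Proof.** Let $\theta_t$ be the mode for $\lambda=t$, with $\theta_0=\hat\theta$. Put $\mu_i=(n_i+ta_i)e^{\eta_i(\theta_t)}$ and $M=\operatorname{diag}(\mu_i)$. The score equation is
$$X^T\mu=X^Ty+tz. \tag{5.3}$$
The implicit function theorem gives
$$X^TMX\,\frac{d\theta_t}{dt}=z-X^TMu,\qquad u_i=\frac{a_i}{n_i+ta_i}\le\frac{K}{1+t},$$
where $K$ may change from line to line.

Choose a basis $B$ maximizing $\prod_{k\in B}\mu_k$, and write $z=\sum_{k\in B}z_kx_k$. Suppose $z_k\ne0$, and let $v$ be the corresponding dual basis vector. By (5.1), all $\eta_i(v)\ge0$ and $z_k>0$. Any $i\in S(v)$ can replace $k$ in $B$, so $\mu_i\le\mu_k$ for these $i$. By (5.3),
$$\mu_k\sum_i\eta_i(v)\ge\sum_i\mu_i\eta_i(v)=\sum_iy_i\eta_i(v)+tz_k.$$
Equation (5.3) at $t=0$ shows that $\sum y_i\eta_i(v)>0$. By integrality, this sum is at least $\min_{i\in S(v)}\eta_i(v)$. There are finitely many bases, so $z_k/\mu_k\le K/(1+t)$. Therefore
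$$\frac{d\theta_t}{dt}=(X^TMX)^{-1}X^TMh\quad\text{for some }h\text{ with }\|h\|_\infty\le\frac K{1+t}.$$
By a formula of Jacobi, a least squares solution with positive diagonal weights is a convex combination of the exact solutions $X_{B'}^{-1}h_{B'}$ over the bases $B'$, see Ben-Tal and Teboulle (1990). Hence $\|d\theta_t/dt\|_2\le K/(1+t)$, and integration gives the result. ∎

For example, the first-order model on the points $0,\pm e_1,\ldots,\pm e_d$ satisfies Condition P, with $z$ the center point. For $d\ge2$ it violates Condition L, so the two classifications differ.

The designs satisfying Condition P can be listed. A *two-terminal series-parallel network* is built from single edges, directed from source to sink, by joining networks in series or in parallel.

**Theorem 4.** *Condition P holds if and only if, after a linear change of parameters, the rows are the edges of a two-terminal series-parallel network and*
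$$\eta_e(\theta)=\rho_e\{\theta_{\mathrm{head}(e)}-\theta_{\mathrm{tail}(e)}\},\qquad\rho_e>0,\quad\theta_{\mathrm{source}}=0. \tag{5.4}$$

**Proof.** We use the following known facts.

(a) A connected matroid with no minor $U_{2,4}$ or $M(K_4)$ is the cycle matroid of a series-parallel graph. Real representations of a graphic matroid are unique up to linear isomorphisms and rescaling of the vectors. See Oxley (2011).

(b) If a connected matroid has a minor $U_{2,4}$ or $M(K_4)$, then each element lies in a minor of one of these two types (Seymour (1977)).

(c) Deleting an edge from a 2-connected series-parallel graph leaves a two-terminal series-parallel network between its ends. In such a network, each edge lies in a minimal cut separating the terminals, and all edges of such a cut point toward the sink side (Duffin (1965)).

Assume Condition P, and form the matroid of the rows together with $z$. It is connected, since the interior point $z$ has a nonzero part in every direct summand of the design. By (5.1), each signed cocircuit containing $z$ has constant sign. Minors containing $z$ inherit this property, because their signed cocircuits are restrictions of the original ones.

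The property fails in $U_{2,4}$. Its three cocircuits through $z$ would be three distinct boundary rays of the planar cone of nonnegative functionals. It also fails in $M(K_4)$, where the two four-edge cuts through $z$ cross the edge opposite $z$ in different directions.

By (a)–(c), we obtain (5.4) with $\rho_e\ne0$ and $z^T\theta=\theta_{\mathrm{sink}}$. By (c), the sign property is then equivalent to $\rho_e>0$ for all $e$.

Conversely, given (5.4), define $z^T\theta=\theta_{\mathrm{sink}}$. Averaging over the directed source-sink paths expresses $z$ as a positive combination of all the rows, and (c) gives (5.1). ∎

## 6. Discussion and Future Work

Under a normal likelihood, robustness can be secured by slowing the decay of the prior. In the models considered here, it also constrains the contours of the prior, and for most designs the constraints cannot be met by a density that vanishes at infinity.

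The experiments behind part 2 of Theorem 1 are highly unbalanced and carry little information in one direction. The theorem does not say that regularization is harmful there. It says that no choice of tails made in advance guarantees that the data will prevail.

Assumption 2 excludes bounded penalties such as SCAD, and priors that change with the $n_i$, such as the Jeffreys prior. We have not determined which designs admit robust priors under other link functions, or when the posterior mean replaces the mode.

## 7. Proof of Theorem 1

Part 1 follows from Theorems 2 and 3. We prove Lemma 1 and part 2.

### 7.1. Experiments that confine the estimates to a line

Fix an elementary $v$, and put $S=S(v)$ and $A=\max_i|\eta_i(v)|$. For $\theta\in\Omega(v)$ and $i\in S$, define
$$D(\theta)=\min_{j\in S}|\eta_j(\theta)|,\qquad s_i=\operatorname{sign}\eta_i(\theta),\qquad n_i=\lceil e^{|\eta_i(\theta)|-D(\theta)}\rceil,$$
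and let $Q(\theta')=\sum_{i\in S}n_i\,b(-s_i\eta_i(\theta'))$. We have $b(u)\le e^u$, and $n_ie^{-|\eta_i(\theta)|}$ lies between $e^{-D(\theta)}$ and $2e^{-D(\theta)}$. Hence
$$0\le Q(\theta+tv)\le2m\,e^{A|t|-D(\theta)}. \tag{7.1}$$
Among the minimizers of $t\mapsto(Q+J)(\theta+tv)$, let $t(\theta)$ be one of least absolute value. Then
$$J(\theta+t(\theta)v)\le J(\theta+tv)+2m\,e^{A|t|-D(\theta)}\quad\text{for all }t. \tag{7.2}$$

**Lemma 2.** *Suppose that $\theta_k\in\Omega(v)$, $D(\theta_k)\to\infty$ and $\|t(\theta_k)v\|_2\ge\delta\|\theta_k\|_2$, where $0<\delta<1$. Then the conclusion of part 2 of Theorem 1 holds for this prior, with $\epsilon=\delta/2$.*

**Proof.** Fix $\theta=\theta_k$ and write $D=D(\theta)$. Use the above $n_i$ on $S$ and $n_i=n$ elsewhere, and draw the data at $\theta$. Consider the event that, for $i\in S$, $y_i=0$ when $s_i<0$ and $y_i=n_i$ when $s_i>0$. Its probability is $e^{-Q(\theta)}\ge1-2me^{-D}$. On this event, $-l=Q+nG_n$, where
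$$G_n=\sum_{i\notin S}\{b(\eta_i)-(y_i/n)\eta_i\}.$$

The function $G_n$ is constant along $v$, and strictly convex modulo $v$ because $v$ is elementary. Almost surely, as $n\to\infty$, it converges locally uniformly to a function minimized exactly on the line $\ell=\theta+\mathbb Rv$. By convexity, $G_n$ is eventually minimized on a parallel line $\ell_n\to\ell$. Also, $n(G_n-\min G_n)\to\infty$ uniformly outside any fixed tube around $\ell$.

Let $H$ be $Q$ or $Q+J$. It is continuous and bounded below. It tends to infinity along both ends of any such tube, since the $s_i\eta_i(v)$ take both signs. Comparison with points of $\ell_n$ now shows that the minimizers of $H+nG_n$ exist for large $n$, stay bounded, and accumulate only at minimizers of $H$ on $\ell$.

To locate the minimizer of $Q$ on $\ell$, put $t_1=\log(8m)/\min_{i\in S}|\eta_i(v)|$. At each of $t=\pm t_1$, some $i\in S$ has
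$$s_i\eta_i(\theta+tv)\le|\eta_i(\theta)|-\log(8m).$$
Since $b(u)\ge e^u/2$ for $u\le0$, we get $Q(\theta\pm t_1v)\ge4me^{-D}>Q(\theta)$ once $D\ge\log(8m)$. By convexity, the minimizer has $|t|<t_1$.

Choose $n=n(k)$ large enough. Then, with probability tending to one, $\|\hat\theta-\theta_k\|_2\le t_1\|v\|_2+1$, while every posterior mode has $\|\tilde\theta-\theta_k\|_2\ge\delta\|\theta_k\|_2-1$. Thus $C=\|\theta_k\|_2+O(1)$, and
$$r\ge\frac{\|\tilde\theta-\hat\theta\|_2}{\|\tilde\theta-\hat\theta\|_2+C}\ge\frac{\delta}{1+\delta}-o(1).$$
This exceeds $\delta/2$ for large $k$. ∎

**Proof of Lemma 1.** Since $D(R\theta)=RD(\theta)$, weak robustness and Lemma 2 give $t(R\theta)=o(R)$. Apply (7.2) at $R\theta$ with $t=Rs$, where $A|s|<D(\theta)$ and $\theta+sv\in O$. Subtracting $\alpha_R$, dividing by $\beta_R$ and letting $R\to\infty$ gives $J_\infty(\theta)\le J_\infty(\theta+sv)$. For small $|s|$ the two points can be interchanged. ∎

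### 7.2. A path to infinity on which the penalty is bounded

**Lemma 3.** *Suppose that $w$ is a linear combination of elementary vectors $v_1,\ldots,v_q$, and that $w\in\Omega(v_j)$ for every $j$. Then the conclusion of part 2 of Theorem 1 holds.*

**Proof.** After discarding and rescaling vectors, assume $w=\sum v_j$. Write $D_j$ and $t_j$ for the functions attached to $v_j$, and let $A$ be the largest of the corresponding constants. Put
$$B_R=\Big\{\sum_ju_jv_j:\ |u_j-R|\le2\kappa R\text{ for all }j\Big\}.$$
Choose $d>0$ and then $\kappa\in(0,1/2)$ so small that $2A\kappa\le d$ and, for every $j$, $B_R\subset\Omega(v_j)$ and $D_j\ge2dR$ on $B_R$. These choices do not involve the prior.

We claim that, for arbitrarily large $R$, some $\theta\in B_R$ and some $j$ satisfy $|t_j(\theta)|>\kappa R$. Along a subsequence with $j$ fixed, Lemma 2 then applies with
$$\delta=\frac{\kappa\min_j\|v_j\|_2}{2\sum_j\|v_j\|_2},$$
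which proves the result.

Suppose that the claim fails for all $R\ge R_0$. Take a point $\sum u_jv_j$ with all $|u_j-R|\le\kappa R$, where $R\geq R_0$, and put $R'=(1+\kappa)R$. This point lies in $B_{R'}$. We update its coefficients one at a time.

At step $j$, let $\theta\in B_{R'}$ be the current point with $u_j$ replaced by $R'$, and move to $\theta+t_j(\theta)v_j$. The new coefficient is within $\kappa R'$ of $R'$. The old point was $\theta+tv_j$ with $|t|\le2\kappa R'$, so by (7.2) the move increases $J$ by at most $2me^{-dR'}$.

After $q$ steps, all $|u_j-R'|\le\kappa R'$, and the construction can be repeated. Starting from $R_0w$, it produces points tending to infinity at which
$$J\le J(R_0w)+2mq\sum_{k\ge1}\exp\{-d(1+\kappa)^kR_0\}<\infty.$$
This contradicts Assumption 2. ∎

It remains to verify the hypothesis of Lemma 3 when Condition L or P fails.

### 7.3. Logistic designs

Choose two distinct intersecting circuits $\Gamma,\Gamma'$ whose union $E$ is minimal. The linear relations among the rows in $E$ form a space of dimension two. Otherwise, deleting a row of $\Gamma'\setminus\Gamma$ from $E$ would leave a circuit other than $\Gamma$. By minimality, that circuit would be disjoint from $\Gamma$, hence properly contained in $\Gamma'$, which is impossible.

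Let $c,c'$ be the two circuit relations, and put $g_i=(c_i,c_i')\neq0$ for $i\in E$. The attainable vectors $(\eta_i)_{i\in E}$ are those with $\sum\eta_ig_i=0$. Group the indices into classes according to the line spanned by $g_i$. There are at least three classes, since $\Gamma\setminus\Gamma'$, $\Gamma'\setminus\Gamma$ and $\Gamma\cap\Gamma'$ are nonempty.

Let $G$ be a set of rows that completes a maximal independent subset of $E$ to a basis. For $I\subset E$, put
$$W=\{\theta:\eta_i(\theta)=0\text{ for }i\in G\cup(E\setminus I)\}.$$
The coordinates $(\eta_i)_{i\in I}$ identify $W$ with the solutions of $\sum_{i\in I}\eta_ig_i=0$. A vector of $W$ that is determined up to scale by its zero coordinates is elementary. Call $w\in W$ *generic* if $\eta_i(w)\ne0$ for every row of $X$ not orthogonal to $W$. Generic points are dense in $W$.

First, suppose there are at least four classes. Let $I$ contain one index from each of four classes. Then $W$ is a plane, and the equations $\eta_i=0$, $i\in I$, give four distinct lines in it. A generic $w$ lies in a sector bounded by two of them. If $v$ spans one of the other two, neither $v$ nor $-v$ lies in the closed sector, so $w\in\Omega(v)$. These two elementary vectors span $W$, and Lemma 3 applies.

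Next, suppose there are exactly three classes. The union of any two supports a relation, so by Assumption 1 at most one class is a singleton. Let $I$ contain one index from a smallest class and two from each of the others. After rescaling the coordinates,
$$W=\{\xi\in\mathbb R^5:\ \xi_1=\xi_2+\xi_3=\xi_4+\xi_5\}.$$
The vectors $(1,0,1,1,0)$, $(1,1,0,0,1)$ and $(1,0,1,0,1)$ are elementary and span $W$. A generic $w$ near $(1,2,-1,2,-1)$ belongs to the cone $\Omega$ of each, so Lemma 3 applies again.

### 7.4. Poisson designs

We suppose that the hypothesis of Lemma 3 never holds, and deduce Condition P. Split the rows into *components*, the finest partition whose spans form a direct sum. Every elementary vector has its support in one component.

Fix a component $\Gamma$, and let $U$ be the span of its cutting vectors. No $w\in U$ has $\eta_i(w)<0$ for all $i\in\Gamma$, since such a $w$ would satisfy the hypothesis of Lemma 3. By Gordan's theorem of the alternative, some nontrivial nonnegative combination $z_\Gamma$ of the rows in $\Gamma$ is orthogonal to $U$. The intercept makes the cone of these rows pointed, so $z_\Gamma\ne0$.

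We show that $z_\Gamma$ is in the relative interior of that cone. We work in the span of $\Gamma$, setting all other linear predictors to zero. Suppose instead that $z_\Gamma$ lies in the relative interior of a proper face $F$, with span $V$. Choose rows $G$ outside $F$ that form a basis modulo $V$. Since $\Gamma$ does not split, some row outside $F$ has the form
$$x_j=f+\sum_{i\in G}\beta_ix_i,\qquad 0\ne f\in V. \tag{7.3}$$
There is a functional that vanishes on $F$ and is positive on the other rows of $\Gamma$. Applying it to (7.3) shows that some $\beta_k>0$.

The facet functionals of the pointed cone $F$ span the dual of $V$. Choose one of them, $\phi$, with $\phi(f)\ne0$. It is nonnegative on $F$ and satisfies $\phi(z_\Gamma)>0$. Extend $\phi$ in two ways: to a vector $v$ orthogonal to the rows in $G$, and to a vector $v'$ orthogonal to those in $(G\setminus\{k\})\cup\{j\}$. Both are elementary, and both are positive on some row in $F$. By (7.3),
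$$\eta_j(v)=\phi(f),\qquad \eta_k(v')=-\phi(f)/\beta_k.$$
These numbers have opposite signs, so $v$ or $v'$ is cutting. Yet $z_\Gamma^Tv=z_\Gamma^Tv'=\phi(z_\Gamma)>0$, contrary to $z_\Gamma\perp U$.

Hence $z=\sum_\Gamma z_\Gamma$ is interior to the cone of all the rows and satisfies (5.1). Condition P follows, and Theorem 1 is proved. ∎
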